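# Optimal Rates for Query-Efficient Differentially Private Nonconvex Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Under differential privacy (DP), convex-concave minimax problems can be solved at the same rate as convex minimization problems. We show that this equivalence fails without convexity, and we determine what replaces it. Let $\beta=\sqrt d/(n\epsilon)$. For smooth nonconvex-concave problems, the best primal stationarity attainable by an $(\epsilon,\delta)$-DP algorithm with polynomially many gradient queries is $\tilde\Theta(\beta^{1/3})$, whereas smooth nonconvex minimization admits $\tilde O(\beta^{2/3})$. For nonconvex-strongly-concave problems with condition number $\kappa$ above a polylogarithmic threshold, the optimal rate is $\tilde\Theta(\min\{\sqrt\kappa\,\beta^{2/3},\beta^{1/3}\})$. A single-loop gradient descent ascent method attains both rates. The lower bound is unconditional and holds from polylogarithmic dimension upward. It covers algorithms that keep non-private iterates, use unlimited computation, and protect only their final output. Some restriction on the number of queries is necessary.

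## 1 Introduction

Many learning tasks take the form

$$\min_{w\in\mathbb R^{d_1}}\max_{v\in\mathcal V}\ \Big\{F(w,v)=\mathbb E_{z\sim\mathcal D}[f(w,v;z)]\Big\},$$

where $\mathcal V\subset\mathbb R^{d_2}$ is convex. The learner holds a dataset $S=(z_1,\dots,z_n)$ with empirical objective $F_S=\frac1n\sum_if(\cdot,\cdot;z_i)$. When the records are sensitive, its output should be differentially private. Throughout, $d=\max\{d_1,d_2\}$ and $\beta=\sqrt d/(n\epsilon)$.

For convex-concave losses, privacy costs $\tilde\Theta(\beta)$, as it does in convex minimization (Boob and Guzmán, 2021; Yang et al., 2022; Bassily et al., 2023). Yang et al. (2022) also analyzed private stochastic gradient descent ascent for nonconvex-strongly-concave losses under a Polyak-Łojasiewicz (PL) condition, and left better nonconvex guarantees as a direction for future work. Zhang et al. (2025) removed the PL condition and found $\tilde O(\beta^{2/3})$-stationary points for a fixed condition number, which is also the rate known for minimization.

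These results do not say whether the inner maximization makes private nonconvex optimization harder. We prove that it does, and we find by how much.

| Source | Assumption | Stationarity | Type |
|---|---|---|---|
| Arora et al. (2023) | Minimization | $\beta^{2/3}$ | Upper bound |
| Arora et al. (2023) | Minimization | $\beta$ | Lower bound, all algorithms |
| Zhang et al. (2025) | NC-SC, fixed $\kappa$ | $\beta^{2/3}$ | Upper bound |
| Theorems 2 and 3 | NC-SC | $\min\{\sqrt\kappa\beta^{2/3},\beta^{1/3}\}$ | Tight for polynomially many queries |
| Theorems 2 and 3 | NC-C | $\beta^{1/3}$ | Tight for polynomially many queries |

*Table 1: Empirical rates for smooth Lipschitz losses with $\beta\le1$, up to logarithmic factors. NC-C means nonconvex-concave and NC-SC means nonconvex-strongly-concave.*

Our contributions are the following.

- We give a single-loop private method with the rates in Table 1. It needs no PL condition.
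- We prove matching lower bounds for every private algorithm that evaluates the loss polynomially many times. They apply to both the empirical and the population objective.
- Consequently, finding an $\alpha$-stationary point of an empirical nonconvex-concave problem with polynomially many queries takes $\tilde\Theta(\sqrt d/(\epsilon\alpha^3))$ records. For smooth minimization, $\tilde O(\sqrt d/(\epsilon\alpha^{3/2}))$ suffice.

### 1.1 Motivating Examples

**Worst-group learning.** Minimizing the largest of several group risks is a minimax problem that is linear in the group weights. With a nonlinear model it is nonconvex-concave.

**AUC maximization.** The square-loss formulation is strongly concave in its dual variable (Ying et al., 2016). The modulus is proportional to the product of the two class frequencies, so imbalanced data lead to large $\kappa$.

### 1.2 Related Work

**Private nonconvex optimization.** The rate $\beta^{2/3}$ for minimization is due to Arora et al. (2023) and Tran and Cutkosky (2022). Our gradient estimator uses their ideas of privatizing gradient differences and aggregating noise over a tree. Arora et al. also argue informally that methods which privatize each query cannot do better. Lowy et al. (2024) improve the rate for $d<n\epsilon$ using the exponential mechanism. Xu et al. (2026) study second-order stationarity in private minimax problems. We know of no earlier tight rate for the nonconvex-concave class, or tight dependence on $\kappa$.

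**Non-private minimax optimization.** We use the stationarity measure of Lin et al. (2020). The proximal center and the potential function in our upper bound come from smoothed gradient descent ascent (Zhang et al., 2020).

**Lower bounds.** Our last step is a fingerprinting argument (Tardos, 2008; Bun et al., 2014; Steinke and Ullman, 2015). Dwork et al. (2009) and Ullman (2013) used traitor tracing to show that private query release is computationally hard. Annamalai (2024) constructed a nonconvex loss for which the last iterate of DP-SGD leaks as much as its whole trajectory. We need such an effect for every query-efficient algorithm. Menart and Nikolov (2025) prove query lower bounds for private convex optimization. Hidden random directions are standard in oracle lower bounds (Carmon et al., 2020), and our pairwise merging of certificates resembles incrementally verifiable computation (Valiant, 2008).

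## 2 Problem Formulation

### 2.1 Assumptions and Notations

Norms are Euclidean. The set $\mathcal V$ is known, compact, convex and contained in the unit ball. The primal risks are $R_S(w)=\max_vF_S(w,v)$ and $R(w)=\max_vF(w,v)$.

**(A1)** Each $f(\cdot,\cdot;z)$ is 1-Lipschitz and has a 1-Lipschitz gradient on $\mathbb R^{d_1}\times\mathcal V$.

**(A2)** Each $f(w,\cdot;z)$ is $\rho$-strongly concave, where $0\le\rho\le1$. We set $\kappa=1/\rho$. The concave case is $\kappa=\infty$.

**(A3)** The primal risk under consideration exceeds its infimum by at most 1 at $w=0$.

**Definition 1.** A *$Q$-query algorithm* reads $S$, obtains the value and gradient of $f$ at up to $Q$ adaptively chosen triples $(w,v,z)$, and outputs $\hat w$. The queried records need not belong to $S$, and computation is unrestricted. The algorithm is *$(\epsilon,\delta)$-DP* if

$$\mathbb P[\hat w(S)\in O]\le e^\epsilon\,\mathbb P[\hat w(S')\in O]+\delta$$

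for every loss satisfying (A1) and (A2), all $S,S'$ differing in one record, and every event $O$.

We assume $0<\epsilon\le1$ and $0<\delta\le1/2$. Tildes hide powers of $\log(nd/\delta)$.

### 2.2 The Algorithm

For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared.

**Algorithm 1 (private smoothed gradient descent ascent).** Given $\eta\in(0,1]$, set

$$T=\lceil4/\eta^2\rceil,\qquad \alpha=\min\{\sqrt\kappa\,\eta,\sqrt\eta\},\qquad \sigma=\frac{40\sqrt{\log(1/\delta)/\eta}}{n\epsilon}.$$

Start from $w=u=0$ and any fixed $v\in\mathcal V$. For $t=0,\dots,T$:

1. Let $p_t=(w,v)$ and draw $\zeta_t\sim\mathcal N(0,\sigma^2I)$. Set $g_0=\nabla F_S(p_0)+\zeta_0$ and, for $t\ge1$,
$$g_t=g_{t^-}+\nabla F_S(p_t)-\nabla F_S(p_{t^-})+\zeta_t.$$
2. Write $g_t=(g_w,g_v)$. Set $a=g_w+2(w-u)$ and $b=\Pi_{\mathcal V}(v+g_v)-v$.
3. Perform the first applicable action:
   - if $\|a\|>4\eta$, set $w\leftarrow w-\eta a/\|a\|$;
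   - if $\|b\|>15\eta$, set $v\leftarrow v+\eta b/\|b\|$;
   - if $\|w-u\|>90\alpha$, move $u$ a distance $\eta$ toward $w$;
   - otherwise stop.

Output $u$.

### 2.3 Measures of Utility

The function $R_S+\frac12\|\cdot\|^2$ is convex, but $R_S$ may be nonsmooth. We therefore measure stationarity through the Moreau envelope:

$$M_S(u)=\min_w\{R_S(w)+\|w-u\|^2\},\qquad \mathcal G_S(u)=\|\nabla M_S(u)\|.$$

If $P(u)$ is the minimizer, then $\nabla M_S(u)=2(u-P(u))\in\partial R_S(P(u))$. The population measure $\mathcal G$ is defined from $R$ in the same way. When $\rho>0$, the function $R_S$ is $2\kappa$-smooth (Lin et al., 2020), and we also consider $\|\nabla R_S\|$.

## 3 Main Results

**Theorem 1.** Under (A1), Algorithm 1 is $(\epsilon,\delta)$-DP.

### 3.1 Upper Bound

**Theorem 2.** Assume (A1)–(A3) for the empirical problem.

a) Let $\eta=\min\{1,C(\beta\sqrt{\log(1/\delta)}\log(2n))^{2/3}\}$ for a sufficiently large absolute constant $C$. Algorithm 1 makes $O(n/\eta^2)$ queries and, with probability at least $1-1/n$, satisfies
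$$\mathcal G_S(u)\le252\alpha=\tilde O\big(\min\{\sqrt\kappa\,\beta^{2/3},\ \beta^{1/3}\}\big).$$

b) If $\kappa\le\beta^{-2/3}$, an $(\epsilon,\delta)$-DP algorithm with polynomially many queries attains $\|\nabla R_S(\hat w)\|=\tilde O(\sqrt\kappa\,\beta^{2/3})$ with probability at least $1-2/n$.

Both theorems are proved in Appendix A. The iterates travel a distance $O(1/\eta)$, and gradients along such a path can be tracked privately with error $\tilde O(\beta/\sqrt\eta)$. Setting this error equal to $\eta$ gives $\eta\approx\beta^{2/3}$. An error $\eta$ in the dual gradient then displaces the primal proximal point by $O(\min\{\sqrt\kappa\eta,\sqrt\eta\})$.

### 3.2 Lower Bound

Our main result shows that neither loss can be avoided.

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $\Lambda=\log_2(4ndQ)$, and suppose

$$d\ge C\Lambda^4,\qquad 0\le\rho\le\Lambda^{-C},\qquad \delta\le\frac1{Cn\log(2n)}.$$

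There are a set $\mathcal V\subset\mathbb R^d$ and a finite record space such that, for every $(\epsilon,\delta)$-DP $Q$-query algorithm, some loss on $\mathbb R^d\times\mathcal V$ and some dataset satisfy (A1)–(A3) and, with probability at least $1/3$,

$$\min\{\mathcal G_S(\hat w),\|\nabla R_S(\hat w)\|\}\ \ge\ \Lambda^{-C}\min\{1,\ \sqrt\kappa\,\beta^{2/3},\ \beta^{1/3}\}.$$

The same holds for $\mathcal G$ and $\nabla R$, for some loss and some distribution $\mathcal D$, with $S\sim\mathcal D^n$. The hard primal risks are differentiable.

The proof, in Appendix B, has four ingredients.

**A chain of certificates.** Apart from a region that is hard to find, every approximately stationary point contains a hidden vector at the end of a long chain. Each new link requires a bit that occurs in the corresponding column of the data. The hidden vector secretly records a running fingerprinting score.

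**Hidden discontinuities.** A smooth loss must interpolate between different choices, and this creates unwanted stationary points. Repeated angle doubling confines them to exponentially thin slabs at secret locations. A random-walk hash prevents the algorithm from locating the slabs by binary search.

**Many scales.** Keeping $K$ units of progress in a single certificate would need curvature of order $K$. We store progress in a binary counter whose registers have different spatial scales. This reduces the curvature to a polylogarithm.

**Dual amplification.** We make the dual variable follow the primal state and let the data act only on the dual variable. A primal displacement of about $\sqrt\rho$ then moves the dual variable by about one unit. This yields the factor $\sqrt\kappa$ and the exponent $1/3$.

**Remark 1.** In the concave case, improving on $\beta^{1/3}$ by a factor $d^{\Omega(1)}$ requires $\log(nQ)\ge d^{\Omega(1)}$.

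**Remark 2 (a query restriction is necessary).** Consider the score
$$R_S(u)-M_S(u)=\max_{\|w-u\|\le1}\{R_S(u)-R_S(w)-\|w-u\|^2\}.$$
It is 2-Lipschitz, has sensitivity $O(1/n)$, and is at least $\mathcal G_S(u)^2/8$. It is at most $1/n$ at a minimizer of $R_S+\|\cdot\|/n$, and such a minimizer has norm at most $n$. The exponential mechanism (McSherry and Talwar, 2007) on a $1/n$-net of this ball therefore gives $\mathbb E\,\mathcal G_S=O(\sqrt{d\log(2n)/(n\epsilon)})$. This beats $\beta^{1/3}$ once $n\epsilon\gg d^2$, up to logarithms. In that regime, Theorem 3 separates query-efficient private algorithms from unrestricted ones.

## 4 Conclusion

We have determined, up to logarithmic factors, the best empirical stationarity attainable by query-efficient private algorithms for nonconvex-concave and nonconvex-strongly-concave problems. The inner maximization halves the exponent, from $2/3$ to $1/3$.

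Three questions remain. We do not give a matching upper bound for the population objective. The optimal rate with unlimited queries is open. Our hard instances do not satisfy the PL condition, so they do not settle the optimal excess primal risk under that assumption.

# Appendix

## A Proofs of Theorems 1 and 2

### A.1 Proof of Theorem 1

Given the earlier estimates, the points $p_0,\dots,p_t$ are fixed, and consecutive points are at distance at most $\eta$. Hence $g_0$ has sensitivity at most $2/n$, and $g_t$ has sensitivity at most $\frac2n\min\{2,\eta(t-t^-)\}$. At most $T/2^j$ indices have $t-t^-=2^j$. The squared sensitivities therefore sum to at most

$$\frac4{n^2}\Big(1+T\sum_{j\ge0}\min\{4\cdot2^{-j},\eta^22^j\}\Big)\le\frac{4(1+8T\eta)}{n^2}\le\frac{164}{n^2\eta}.$$

Adaptive Gaussian releases with sensitivities $s_t$ are $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP, where $\varrho=\sum_t s_t^2/(2\sigma^2)$ (Bun and Steinke, 2016). Here $\varrho\le\epsilon^2/(16\log(1/\delta))$, which suffices. ∎

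### A.2 Proof of Theorem 2

**Part a).** If $\eta=1$, the claim follows from $\mathcal G_S\le1$. Otherwise, note that $g_t-\nabla F_S(p_t)$ is a sum of at most $2+\log_2T$ noise vectors, and $T=O(n^{4/3})$. By Gaussian concentration, with probability at least $1-1/n$ all these errors are $O(\sigma\sqrt d\log(2n))$. This is at most $\eta$ for large $C$. We work on that event.

Let $\hat F=F_S(w,v)+\|w-u\|^2$, which is 1-strongly convex in $w$. Let $\bar w(v,u)$ be its minimizer in $w$, and $\underline F(v,u)$ its minimum. Define

$$\mathcal L=\hat F-2\underline F+2M_S(u).$$

Since $\hat F\ge\underline F$ and $M_S\ge\underline F$, we have $\mathcal L\ge M_S\ge\inf R_S$. Initially $\hat F-\underline F\le1/4$ and $M_S-\underline F\le9/4$, so $\mathcal L\le\inf R_S+7/2$.

The map $\bar w$ is 1-Lipschitz in $v$, and both $\bar w$ and $P$ are 2-Lipschitz in $u$. By Danskin's theorem, $\nabla_w\mathcal L=\nabla_w\hat F$ and

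$$\nabla_v\mathcal L=\nabla_vF_S(w,v)-2\nabla_vF_S(\bar w,v),\qquad \nabla_u\mathcal L=2(u-w)+4(\bar w-P(u)).$$

Thus $\mathcal L$ is 3-smooth in $w$, 5-smooth in $v$ and 18-smooth in $u$. We show that every move decreases it by at least $\eta^2$.

*A move of $w$* decreases $\mathcal L$ by at least $(4-1-\frac32)\eta^2$. If $w$ does not move, then $\|\nabla_w\hat F\|\le5\eta$, and hence $\|w-\bar w\|\le5\eta$.

*For a move of $v$,* it follows that $-\nabla_v\mathcal L$ is within $11\eta$ of $g_v$. The projection satisfies $\langle g_v,b\rangle\ge\|b\|^2$. The move is feasible and decreases $\mathcal L$ by at least $(15-11-\frac52)\eta^2$.

*If neither moves,* let $v^+=v+b$. Then $\|\nabla_w\hat F(w,v^+)\|\le20\eta$. Moreover, $\nabla_vF_S(w,v^+)$ is within $31\eta$ of $g_v-b$, which lies in the normal cone of $\mathcal V$ at $v^+$. Let $(P(u),v^*)$ be a saddle point of $\hat F$, and put $x=\|w-P(u)\|$ and $y=\|v^+-v^*\|\le2$. Monotonicity of the saddle operator gives

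$$x^2+\rho y^2\le20\eta x+31\eta y.$$

Since $31\eta y-\rho y^2\le256\alpha^2$ and $\eta\le\alpha$, we obtain $x\le36\alpha$ and $\|\bar w-P(u)\|\le41\alpha$. A move of $u$ therefore decreases $\mathcal L$ by at least $(180-164)\alpha\eta-9\eta^2\ge\eta^2$.

The algorithm must thus reach its stopping rule. At that time $\mathcal G_S(u)\le2(90+36)\alpha$.

**Part b).** For $\lambda\ge2$, let $P_\lambda(u)$ minimize $R_S+\frac\lambda2\|\cdot-u\|^2$. The map $u\mapsto\nabla R_S(P_\lambda(u))=\lambda(u-P_\lambda(u))$ is $3\lambda$-Lipschitz. By strong convexity, its norm is at most $\frac\lambda{\lambda-1}\|\nabla R_S(u)\|$.

If one record changes, the displacements $x,y$ of the corresponding saddle point satisfy $(\lambda-1)x^2+\rho y^2\le2(x+y)/n$. So $P_\lambda(u)$ has sensitivity at most $5\sqrt{\kappa/\lambda}/n$. The extragradient method computes it to this accuracy deterministically with polynomially many queries, which at most triples the sensitivity.

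Obtain $u_1$ from part a) with half the privacy budget. For $i=1,\dots,I=1+\lceil\log_2\kappa\rceil$, let $y_i=P_{2^i}(u_i)$, and let $u_{i+1}$ be a Gaussian release of the computed $y_i$. Split the remaining budget evenly among these releases. With probability at least $1-1/n$, we have $\|u_{i+1}-y_i\|=\tilde O(\beta\sqrt{\kappa2^{-i}})$ for all $i$. Then

$$\|\nabla R_S(y_{i+1})\|\le(1+2^{-i})\|\nabla R_S(y_i)\|+\tilde O\big(\beta\sqrt{\kappa2^i}\big).$$

We have $\|\nabla R_S(y_1)\|=\mathcal G_S(u_1)$, and $R_S$ is $2\kappa$-smooth. Hence $\|\nabla R_S(u_{I+1})\|=\tilde O(\sqrt\kappa\beta^{2/3}+\kappa\beta)$. The first term dominates when $\kappa\le\beta^{-2/3}$. ∎

## B Proof of Theorem 3

Let $C_0$ be a large absolute constant, and set

$$r=2\lceil C_0\Lambda\rceil,\qquad N=2^r,\qquad D=10^{10}r,\qquad K=2^J,\qquad D_1=(J+2)D.$$

The integer $J\in[1,r/100]$ is chosen in Section B.3. We write $\mathrm{poly}$ for a quantity bounded by $r^c$, where $c$ is absolute and independent of $C_0$.

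Let $\phi(t)=3t^2-2t^3$ on $[0,1]$, extended by 0 on the left and by 1 on the right. Then $(\phi')^2\le12\phi$. The function $\hat\phi(t)=\phi(t+1)-\phi(t)$ is positive exactly on $(-1,1)$, and its integer translates sum to 1. Bounds on second derivatives are understood almost everywhere.

The loss will be an average of $m$ independent blocks. We first construct one block.

### B.1 The Certificate Gadget

Fix a *tracing vector* $\psi\in\mathbb Z^K$ with $\|\psi\|_\infty\le2N$. A *name* is an integer tuple $\nu=(k,b,y,h,s)$ with

$$0\le k\le h\le K,\qquad |b|\le1,\qquad |y|\le30ND_1,\qquad |s|\le2Nh.$$

We call $k$ its *level*, $h$ its *height*, and $(h,s)$ its *label*. There are at most $N^3$ names. Draw the following independently:

- for each name, a *token* $e_\nu$ uniform on the unit sphere of $\mathbb R^D$;
- two-sided simple random walks $Y_1,\dots,Y_{D_1}:\mathbb Z\to\mathbb Z$ with $Y_i(0)=0$;
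- a uniformly shifted grid of half-open cubical *cells* of side $N/D_1$ in $\mathbb R^{D_1}$.

For a fixed $x\neq0$, concentration on the sphere gives

$$\mathbb P\big[|\langle e_\nu,x\rangle|\ge10^{-4}\|x\|\big]\le2\exp(-50r)\le N^{-50}.\tag{1}$$

The tokens are *separated* if all their pairwise inner products have absolute value at most $10^{-4}$. We assume this until Section B.4. If a vector of norm at most 30 has inner product at least 1 with $l$ tokens, then $l^2\le900(l+10^{-4}l^2)$, so

$$l\le1000.\tag{2}$$

The gadget takes an argument $\xi=(X,q^1,\dots,q^r,x')$. The *input* $X\in\mathbb R^{D_1}$ has $J+2$ *slots* in $\mathbb R^D$. The *workspace* consists of $q^i\in\mathbb C^{D_1}$, viewed as real vectors. The *target* is $x'\in\mathbb R^D$. The domain $\Xi$ requires norm at most 28 for each slot and for $x'$, and at most $\sqrt{D_1}+3$ for each $q^i$.

**Addresses.** Define, coordinatewise,

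$$q_\star^1=\exp(2\mathrm iX),\qquad q_\star^i=\phi(4|q^{i-1}|-1)\,(q^{i-1}/|q^{i-1}|)^2\quad(2\le i\le r),$$

with value zero where $q^{i-1}$ vanishes. For $i\le r$, let

$$H_i=\|q^i-q_\star^i\|^2,\qquad A_i=\phi(2-256H_i),\qquad B=\prod_{i=1}^r\phi(2-128H_i).$$

If $A_1\cdots A_r>0$, then $B=1$.

On the set where every $H_i<1/16$, all coordinates of the $q^i_\star$ have modulus one. There we set $a^0=X$ and $a^i=2a^{i-1}+\operatorname{Arg}(q^i/q^i_\star)$, and call $a=a^r$ the *address*. Induction gives $\exp(\mathrm ia^i)=q^i/|q^i|$. Thus $a$ is locally a branch of the argument of $q^r$, and its first two derivatives are $O(1)$. Also,

$$\|a/N-X\|\le\sum_i2^{-i}\cdot2\|q^i-q^i_\star\|\le1/2.\tag{3}$$

**Labels of cells.** Let $\bar a$ be the center of the cell containing $a$, so that $\|\bar a-a\|\le N$. Among tokens having inner product at least 1 with some slot of $\bar a/N$, choose one of greatest height. Break ties by the first coordinate of the token. Its label $(h,s)$ is the *label of the cell*. If no token qualifies, the label is $(0,0)$.

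Define

$$\operatorname{lev}(a)=\sum_{l=1}^K\phi\Big(\sum_{\text{slots }x\text{ of }a/N}\ \sum_{\nu:\,k(\nu)\ge l}\phi(\langle e_\nu,x\rangle-2)\Big).$$

Let $k_0$ be the greatest level of a token having inner product above 4 with a slot of $X$, or 0 if there is none. By (3) and the choice of thresholds,

$$k_0\le\operatorname{lev}(a)\le h.\tag{4}$$

**Successors.** Let $\operatorname{dist}_i(a)$ be the distance from $a_i$ to the nearest grid boundary in coordinate $i$. Put

$$Y(a)=\sum_{i=1}^{D_1}\sum_{l\in\mathbb Z}Y_i(l)\hat\phi(a_i-l),\qquad E(a)=\prod_{i=1}^{D_1}\phi(\operatorname{dist}_i(a)-1).$$

The gadget has a *mode* $\Delta\in\{0,1\}$. For integers $0\le k\le K$ and $y$, let

$$\omega_{k,y}=B\,E(a)\,\hat\phi(\operatorname{lev}(a)+\Delta-k)\,\hat\phi(Y(a)-y),$$

with value zero where the address is undefined. At most four of these numbers are positive. By (4), $\omega_{k,y}>0$ implies

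$$k_0+\Delta\le k\le h+\Delta.\tag{5}$$

Let $b$ range over $\{-1,1\}$ in mode 1, and over $\{0\}$ in mode 0. For $\omega_{k,y}>0$, the *successor* $e_{k,b,y}$ is the token whose name starts with $(k,b,y)$ and has label

$$(h+1,\ s+b\psi_{h+1})\ \text{ if }k=h+1,\qquad (h,s)\ \text{ otherwise}.$$

The data enter through *weights* $o=(o_{k,b})$, with $o_{k,b}\geq0$ for $1\le k\le K$ and $b=\pm1$. They are *normalized* if $o_{k,-1}+o_{k,1}=1$ for all $k$. We always set $o_{k,0}=1$. Summing over successors, define

$$H_{r+1}=\sum\omega_{k,y}\,o_{k,b}\,(7-\langle e_{k,b,y},x'\rangle)_+^2,\qquad A_{r+1}=\phi\Big(4\sum\omega_{k,y}\,\phi(\langle e_{k,b,y},x'\rangle-5)\Big).$$

Call $\xi$ *terminal* if $B=1$ and either $E(a)<1$ or $h=K$.

**Lemma 1.** Suppose $o_{k,-1}+o_{k,1}\le1$ for all $k$.

a) All $H_i$ and $A_i$ have Lipschitz gradients on $\Xi$. They and their first two derivatives are $\mathrm{poly}$.

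b) Let $\zeta=q^i$ if $i\le r$, and $\zeta=x'$ if $i=r+1$. Then $H_i$ is convex in $\zeta$ and vanishes at a point $\zeta_\star$ independent of $\zeta$, and $\langle\nabla_\zeta A_i,\zeta-\zeta_\star\rangle\le0$. The norm of $\zeta_\star$ is at most $\sqrt{D_1}$ if $i\le r$, and at most 25 otherwise.

c) Suppose $o$ is normalized and $\xi$ is not terminal. If $A_1\cdots A_{i-1}>0$ and $A_i<1$, then $H_i\ge1/256$.

d) If $A_{r+1}>0$, then $x'$ has inner product above 5 with a token of level at least $k_0+\Delta$.

*Proof.* a) The factor $B$ vanishes near the boundary of the address domain. The factor $E$ vanishes near cell boundaries, where labels may jump. By (2), the first two derivatives of $\operatorname{lev}$ are at most $\mathrm{poly}\cdot K/N$. Those of $Y$, $E$ and $B$ are $\mathrm{poly}$. At most eight successors contribute at any point.

b) For $i\le r$, take $\zeta_\star=q^i_\star$. For $i=r+1$, take eight times the sum of the successors. By separation, this vector has norm at most 25 and inner product at least 7 with each successor. The gradient $\nabla_{x'}A_{r+1}$ is a nonnegative combination of successors whose inner product with $x'$ is below 6, which gives the sign.

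c) This is immediate for $i\le r$. For $i=r+1$, we have $B=E=1$ and $h<K$. So the $\omega_{k,y}$ sum to 1, and one of them is at least $1/4$. Since $A_{r+1}<1$, all its successors have inner product below 6 with $x'$. Hence $H_{r+1}\ge1/4$.

d) This follows from (5). ∎

### B.2 A Block with Polylogarithmic Curvature

For each *rank* $j=0,\dots,J$, the block has three token registers in $\mathbb R^D$ and $r$ workspace registers in $\mathbb C^{D_1}$. It also has a clock $t\in\mathbb R$. Writing $j(\zeta)$ for the rank of a register $\zeta$, the block variable is

$$\mathsf w=\big(t,\ (2^{j(\zeta)/2}\zeta)_\zeta\big).$$

The symbol $\nabla$ differentiates in $\mathsf w$, while $\nabla_\zeta$ differentiates in the unscaled register.

Let $r_\zeta=25$ for token registers and $r_\zeta=\sqrt{D_1}$ for workspace registers. Except in the last term of (8) below, each register is read as $\zeta\,\phi(r_\zeta+2-\|\zeta\|)$. This vector equals $\zeta$ when $\|\zeta\|\le r_\zeta+1$, and always has norm at most $r_\zeta+2$.

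**Schedule.** We maintain a stack of token registers, initially a single register of rank $J$. There are two operations.

- If the top two entries have equal rank $j$, a *merge* replaces them by a register of rank $\min\{j+1,J\}$. It has $\Delta=0$ and $L=2^{j/2}$, and uses the workspace of rank $j$.
- Otherwise, an *increment* pushes a register of rank 0. It has $\Delta=1$ and $L=1$, and uses the workspace of rank 0.

The new register is always one that is not on the old stack. The gadget argument $\xi$ of an operation consists of the old stack padded with zero slots, the workspace, and the new register. Every register involved satisfies $2^{j(\zeta)/2}\ge L$.

The stack never exceeds $J+2$ entries. After $K$ increments and the ensuing merges, it is again a single register of rank $J$. Repeat this cycle in both directions of time, rotating the roles of the three rank-$J$ token registers.

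Each operation occupies $2r+4$ consecutive clock intervals, called *phases*, each of length $L$. A cycle starts at $t=0$. The values of $L$ in one cycle sum to

$$K+\sum_{j<J}K2^{-j-1}2^{j/2}+\sqrt K\le4K.$$

Let $\gamma_1$ be $K$ divided by the length of a cycle, so $1/(8r+16)\le\gamma_1\le1$. Let $\tau$ be the signed number of increments completed between time 0 and the current operation. Then $\tau-\gamma_1t\ge-K$.

**Credit.** Associate with a vector $x$ a random level $\mathsf k(x)\in\{0,\dots,K\}$ by

$$\mathbb P[\mathsf k(x)\ge l]=\phi\Big(\sum_{\nu:\,k(\nu)\ge l}\phi(\langle e_\nu,x\rangle-4)\Big),\qquad l\ge1.$$

For a stack $x_1,\dots,x_l$ with ranks $j_1,\dots,j_l$, listed from the bottom, draw these levels independently. Set $c_0=0$, and let $c_i$ be the projection of $\mathsf k(x_i)$ onto $[c_{i-1},c_{i-1}+2^{j_i}]$. The *credit* of the stack is $\mathrm{cr}=\mathbb E[c_l]\in[0,K]$.

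By (2), the probability vector of $\mathsf k(x)$ has first and second derivatives of $\ell_1$-norm $O(1)$, and the entries of each derivative sum to zero. Changing $\mathsf k(x_i)$ changes $c_l$ by at most $2^{j_i}$. Consequently,

$$\|\nabla_{x_i}\mathrm{cr}\|=O(2^{j_i}),\qquad \|\nabla_{x_i}\nabla_{x_{i'}}\mathrm{cr}\|=O(2^{\min\{j_i,j_{i'}\}}).\tag{6}$$

For an operation, let $\mathrm{cr}_{\rm old}$, $\mathrm{cr}_{\rm new}$ and $\mathrm{cr}_{\rm base}$ be the credits of the old stack, the new stack and their common part. Put

$$W_0=\mathrm{cr}_{\rm old}-\mathrm{cr}_{\rm base}+\Delta\geq0,\qquad W_i=W_{i-1}A_i.$$

We claim that

$$W_{r+1}\le\mathrm{cr}_{\rm new}-\mathrm{cr}_{\rm base}.\tag{7}$$

This is clear if $W_{r+1}=0$. Otherwise, Lemma 1d gives $\mathsf k(x')\ge k_0+\Delta\ge c_{\rm old}+\Delta$ almost surely. Each operation also satisfies $c_{\rm old}+\Delta\le c_{\rm base}+2^{j(x')}$. For a merge of rank $J$, this uses $c_{\rm old}\le K$. Hence $c_{\rm new}\ge c_{\rm old}+\Delta$, and (7) follows by taking expectations.

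**The block function.** For each operation, define $U_0=-W_0$ and

$$U_{2i-1}=LH_i-W_{i-1},\qquad U_{2i}=LH_i-W_i\qquad(1\le i\le r+1),$$

$$U_{2r+3}=-W_{r+1},\qquad U_{2r+4}=\mathrm{cr}_{\rm base}-\mathrm{cr}_{\rm new}.$$

In phase $l\in\{0,\dots,2r+3\}$, which starts at time $t_l$, let $\theta=\phi((t-t_l)/L)$ and

$$U=\tau+\Delta-\mathrm{cr}_{\rm base}+(1-\theta)U_l+\theta U_{l+1}.$$

An operation starts with $U=\tau-\mathrm{cr}_{\rm old}$ and ends with $U=\tau+\Delta-\mathrm{cr}_{\rm new}$. Since $\phi'(0)=\phi'(1)=0$, the pieces join with continuous gradient.

Both $W_0$ and $\mathrm{cr}_{\rm new}-\mathrm{cr}_{\rm base}$ are expectations of variables in $[0,2L^2]$. With Lemma 1a, this bounds each $U_l$ and its first two derivatives in the unscaled registers by $L^2\mathrm{poly}$. The clock and all registers involved have scale at least $L$. Together with (6), this gives

$$\|\nabla U\|\le\sqrt K\,\mathrm{poly},\qquad \|\nabla^2U\|\le\mathrm{poly},\qquad \|\nabla_\zeta U\|\le2^{j(\zeta)}\Theta_0,$$

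where $\Theta_0=\mathrm{poly}$ is fixed independently of the hidden objects and the weights. Finally, let

$$\mathsf F(\mathsf w;o)=U-\gamma_1t+(\Theta_0+1)\sum_\zeta2^{j(\zeta)}\int_{-\infty}^{\|\zeta\|-r_\zeta}\phi(x)\,dx.\tag{8}$$

This function is $\sqrt K\,\mathrm{poly}$-Lipschitz and $\mathrm{poly}$-smooth. It satisfies $\mathsf F(0;o)=0$ and $\mathsf F\ge-2K$.

**Lemma 2.** Let $\gamma=\gamma_1^2/(2000D_1^{3/2})$. If $o$ is normalized and $\|\nabla\mathsf F(\mathsf w;o)\|<\gamma$, then the gadget argument at $\mathsf w$ is terminal.

*Proof.* If some $\|\zeta\|\ge r_\zeta+1$, the last term of (8) forces $\|\nabla\mathsf F\|\ge1$. So every register is read without change. In particular, $H_i\le9D_1$, and $\|\zeta-\zeta_\star\|\le3\sqrt{D_1}$ in Lemma 1b. The register $\zeta$ in that lemma has scale at most $\sqrt2L$, so

$$\|\nabla\mathsf F\|\ge\frac{\langle\nabla_\zeta\mathsf F,\zeta-\zeta_\star\rangle}{3\sqrt{2D_1}\,L}.\tag{9}$$

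The last term of (8) contributes nonnegatively to this numerator, because it is convex in $\zeta$ and minimized at $\zeta_\star$. None of $\mathrm{cr}_{\rm base}$, $W_{i-1}$ and $H_{i-1}$ depends on $\zeta$, where $H_0=0$.

Write $\theta'=\phi'((t-t_l)/L)$. By hypothesis, $\partial_t\mathsf F>-\gamma_1/2$. We consider the three kinds of phase.

*From $U_{2i-2}$ to $U_{2i-1}$, with $i\le r+1$.* Here $\partial_t\mathsf F\le\theta'H_i-\gamma_1$, so $\theta'H_i>\gamma_1/2$. Therefore

$$\theta H_i\ge\frac{(\theta'H_i)^2}{12H_i}\ge\frac{\gamma_1^2}{432D_1}.$$

By convexity, the numerator in (9) is at least $L\theta H_i$. This gives $\|\nabla\mathsf F\|\ge\gamma$, a contradiction.

*From $U_{2i-1}$ to $U_{2i}$, with $i\le r+1$.* Here $\partial_t\mathsf F=\theta'W_{i-1}(1-A_i)/L-\gamma_1$. Thus $W_{i-1}>0$ and $A_i<1$. If $\xi$ were not terminal, Lemma 1b and 1c would make the numerator in (9) at least $L/256$, again a contradiction.

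*The last two phases.* By $H_{r+1}\ge0$ and (7), we have $\partial_t\mathsf F\le-\gamma_1$, which is impossible. ∎

### B.3 The Minimax Loss

**Moving the data to the dual variable.** For $\mathsf v=(v_0,\xi')\in\Omega=[-2,2]\times\Xi$, let

$$g(\mathsf v;o)=v_0H_{r+1}(\xi';o),$$

computed in mode 1. This function is linear in $o$. Let $L_g=\mathrm{poly}$ bound its first two derivatives whenever $o_{k,-1}+o_{k,1}\le1$ for all $k$.

Define $\Gamma(\mathsf w)=0$ during merges, and $\Gamma(\mathsf w)=(\iota_0(t),\iota_1(t)\xi)$ during increments. Here $\iota_0$ is the coefficient of $H_{r+1}$ in $U$. The function $\iota_1$ equals $\theta$ in the first phase, $1-\theta$ in the last phase, and 1 in between. The map $\Gamma$ and its first two derivatives are $\mathrm{poly}$, and the unit ball around $\Gamma(\mathsf w)$ lies in $\Omega$. By construction,

$$\mathsf F(\mathsf w;o)=\mathsf F(\mathsf w;0)+g(\Gamma(\mathsf w);o).\tag{10}$$

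**Records.** Both $\mathsf w$ and $\mathsf v$ have dimension at most some $d_0=O(r^4)$. Take $m=\lfloor d/d_0\rfloor\geq1$ independent blocks. A *column* $c$ is a pair consisting of a block and an index $k\in[K]$. There are $I=mK$ columns, and the tracing vectors of all blocks form $\psi\in\mathbb Z^I$.

For each column $c$ and each $b=\pm1$, draw a uniform key $\mathrm{key}_{c,b}\in[N]$. A record is either $\bot$ or an element of $(\{\pm1\}\times[N])^I$. Set

$$o_{c,b}(z)=p^{-1}\mathbb 1[z\neq\bot,\ z_c=(b,\mathrm{key}_{c,b})],$$

where $p\in(0,1]$ is chosen below. With a parameter $\lambda\ge2L_g$, the loss of a block is

$$\mathsf f(\mathsf w,\mathsf v;z)=\mathsf F(\mathsf w;0)+g(\mathsf v;o(z))-\frac\lambda2\|\mathsf v-\Gamma(\mathsf w)\|^2-\frac{L_g}2\Big(\frac{\mathbb 1[z\ne\bot]}p-1\Big)\|\mathsf v\|^2.$$

For every record, its Hessian in $\mathsf v$ is at most $L_g-\lambda\le-\lambda/2$.

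Call a record *active* if it is not $\bot$ and all its keys are correct. Call a dataset or distribution *balanced* if it gives mass $p$ to active records and mass $1-p$ to $\bot$. Averaging $\mathsf f$ over balanced data cancels its last term and produces normalized weights $o$. The primal function of the block is then

$$\mathsf R(\mathsf w)=\mathsf F(\mathsf w;0)+\max_{\mathsf v\in\Omega}\Big\{g(\mathsf v;o)-\frac\lambda2\|\mathsf v-\Gamma(\mathsf w)\|^2\Big\}.$$

The maximizer $\mathsf v^*$ is within $2L_g/\lambda$ of $\Gamma$. For $\lambda>2L_g$ it is interior, so $\lambda(\mathsf v^*-\Gamma)=\nabla g(\mathsf v^*)$. It is therefore a 2-Lipschitz function of $\Gamma$, and

$$\nabla\mathsf R=\nabla\mathsf F(\cdot;0)+(\Gamma')^\top\nabla g(\mathsf v^*;o).$$

Comparing with (10), once $\lambda$ exceeds a suitable $\mathrm{poly}$ threshold we obtain

$$\|\nabla\mathsf R-\nabla\mathsf F(\cdot;o)\|\le\gamma/2,\qquad \mathsf R(0)-\inf\mathsf R\le3K,\qquad \mathsf R\text{ is poly-smooth}.\tag{11}$$

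**Scaling.** Let $r_\Omega=\max_{\mathsf v\in\Omega}\|\mathsf v\|$. Choose $\Theta=\mathrm{poly}$ larger than $r$, $2d_0$, $1/\gamma$, the threshold for $\lambda$, and the smoothness constant in (11). Also require that, in the variables $(\mathsf w,\mathsf v/r_\Omega)$:

- the primal gradient of $\mathsf f$ is at most $\Theta(\sqrt K+\lambda)$;
- its primal and mixed second derivatives are at most $\Theta\lambda$;
- its dual gradient and dual second derivative are at most $\Theta(\lambda+1/p)$.

Let $\beta_1=\min\{1,\beta\}$ and $p=\lceil n\beta_1^{2/3}\rceil/n$. Then $\beta_1^{2/3}\le p\le2\beta_1^{2/3}$. Let $K$ be the power of two in $[\Theta^4/p,2\Theta^4/p)$, and set

$$\bar\rho=\max\{\rho,p\Theta^{-3}\},\qquad \lambda=6K\bar\rho\ge\Theta,\qquad \ell=\Theta^2\sqrt{\bar\rho}.$$

Take $C_0$ so large that $n,d,Q,K,\Theta\le N^{1/100}$. For large $C$, the hypothesis on $\rho$ gives $\bar\rho\le\Theta^{-3}$. Define

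$$f(w,v;z)=\frac1{3Km}\sum_{i=1}^m\mathsf f_i\Big(\frac{\sqrt m}{\ell}w_i,\ \sqrt m\,r_\Omega v_i;\ z\Big),\qquad \mathcal V=\Big(\frac{\Omega}{\sqrt m\,r_\Omega}\Big)^m.$$

Unused primal coordinates are ignored, and unused dual coordinates are fixed at zero.

The loss is $\bar\rho$-strongly concave in $v$, so (A2) holds. Its partial gradients and second derivatives are bounded by the largest of

$$\frac{\Theta(\sqrt K+\lambda)}{3K\ell},\qquad \frac{\Theta\lambda}{3K\ell^2},\qquad \frac{\Theta(\lambda+1/p)}{3K}.$$

Each of these is at most $3/\Theta$, so (A1) holds.

For balanced data, let $\mathcal R$ denote the primal risk, empirical or population. By (11), it satisfies (A3) and is 1-smooth. Smoothness implies that its Moreau stationarity measure is at least $\frac23\|\nabla\mathcal R\|$. Put

$$\alpha_0=\frac{\gamma}{12K\ell}\ge\frac{\min\{\sqrt\kappa\,p,\sqrt p\}}{24\Theta^7}.\tag{12}$$

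We have $\|\nabla\mathcal R\|^2=(3K\ell)^{-2}m^{-1}\sum_i\|\nabla\mathsf R_i\|^2$. Markov's inequality, (11) and Lemma 2 now give

$$\|\nabla\mathcal R(w)\|<\alpha_0\quad\Longrightarrow\quad\text{at least }3m/4\text{ blocks of }w\text{ are terminal}.\tag{13}$$

### B.4 What the Output Reveals

A *bit array* specifies which of the $n$ records are active and gives their bits. The other records are $\bot$. With the keys, it determines a dataset. A bit is *available* in a column if some active record has that bit there.

For an output $\hat w$, consider the gadget argument of each block. If $B>0$, take the component $s$ of its cell's label, and otherwise take 0. Let $Z(\hat w)$ be the sum of these numbers divided by $N$. Then $|Z|\le2I$.

**Lemma 3.** Fix a $Q$-query algorithm. There is a randomized map from bit arrays to vectors $\hat b\in\{-1,0,1\}^I$, not depending on $\psi$, such that every nonzero $\hat b_c$ is available in column $c$. For every bit array and every $\psi$, it can be coupled with a run on the random loss so that, except with probability $\varepsilon_0=N^{-1/6}$:

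1. the tokens of every block are separated;
2. $Z(\hat w)=\langle\hat b,\psi\rangle/N$;
3. in every terminal block of $\hat w$, all $K$ entries of $\hat b$ are nonzero.

*Proof.* We compare experiments that agree until a bad event occurs (Bellare and Rogaway, 2006). Extend the algorithm arbitrarily, within its query budget, to answers that come from no admissible loss.

In each block, a query to $f$ requires the gadget at two arguments, one from $w$ and one from $v$. The credits involve only components of the first argument. Treat the output as one more evaluation. Each block then has at most $Q'=2Q+1$ evaluations. An evaluation *reads* $x'$, the slots of $X$ and, if $B>0$, the slots of $a/N$ and $\bar a/N$. All these vectors have norm at most 30. Terms with $\omega_{k,y}=0$ affect neither values nor gradients.

*Experiment 1: ignore undiscovered objects.* At each evaluation, compute credits, $\operatorname{lev}$ and the cell's label using only previously discovered tokens. Then declare a successor *discovered* if its bit is 0 or is available in its column. Compute $H_{r+1}$ and $A_{r+1}$ using only these successors. Treat all keys submitted for unavailable bits as incorrect.

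This agrees with the real run unless an unavailable key is guessed, or a token not discovered before an evaluation has inner product at least 1 with a vector that it reads. In Experiment 1, such keys and tokens are independent of the history and of the vectors read. By (1), the probability of either event is at most

$$QI/N+mQ'(3J+7)N^{3-50}.$$

We may now draw each token at the moment it is discovered.

*Experiment 2: remove the grid and the labels from the answers.* For an evaluation with $B>0$, call $\lfloor a\rfloor$ its *base point*. Expose the increment of each $Y_i$ from $\lfloor a_i\rfloor$ to $\lfloor a_i\rfloor+1$. Whenever two base points of the block differ by at most $\sqrt N$ in coordinate $i$, also expose all increments of $Y_i$ between them.

Two base points are *linked* if, in every coordinate, their values are joined by a chain of base-point values with steps at most $\sqrt N$. The exposed increments determine the difference of $Y$ between linked points.

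Modify Experiment 1 in two ways.

- Replace $E$ by the constant 1.
- To discover a successor $(k,b,y)$, reuse the earliest stored token that has the same $(k,b,y)$ and a linked base point. If there is none, draw a fresh token and store it with its base point and label.

Labels are still computed by the same rule, but they no longer affect any answer. Successors can be indexed by the offset $y-Y(\lfloor a\rfloor)$, whose absolute value is at most $D_1+1$. The answers and the stored vectors are therefore independent of the grid and of $\psi$, and depend on the walks only through exposed increments.

Consider three bad events.

(i) A coordinate of an address is within $\sqrt N+2$ of a grid boundary. Since addresses are independent of the grid, this has probability $O(mQ'D_1^2N^{-1/2})$.

(ii) At some evaluation, the new base point and an earlier one are not linked, but their $Y$-values differ by at most $2D_1+2$. If two points are not linked, at least $\sqrt N$ unexposed increments lie between them in some coordinate. Conditionally on the answers and the exposed increments, these are independent signs. A sum of $\sqrt N$ independent signs takes any given value with probability at most $N^{-1/4}$. This event thus has probability $O(mQ'^2D_1N^{-1/4})$.

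(iii) A fresh token has inner product at least 1 with a slot of $\bar a/N$ for the current cell or an earlier visited cell. By (1), this has probability $O(mQ'^2(J+2)N^{-50})$.

Until one of these events occurs, Experiments 1 and 2 agree. First, without (i), $E=1$ near every address. Next, equal names have equal $y$, so without (ii) their base points are linked. Conversely, without (i), linked base points come from addresses in the same cell. Without (iii), the label of that cell has not changed between visits. Hence a token is reused exactly when its name repeats.

*Definition of $\hat b$.* In Experiment 2, attach a word to each label. The default label has the empty word. Whenever $(h,s)$ is replaced by $(h+1,s+b\psi_{h+1})$, append $b$. By (5), this happens only in mode 1 with $k=h+1$, so $b$ is available in column $h+1$ of the block.

A label $(h,s)$ thus carries a word $b_1,\dots,b_h$ of available bits with $s=\sum_kb_k\psi_k$. The rule that selects a cell's label does not inspect $s$, so the words do not depend on $\psi$.

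In each block, let $\hat b$ be the word of the output's cell, padded with zeros. Use all zeros if $B=0$. This gives claim 2. Without (i), a terminal output has height $K$, which gives claim 3. By (1), separation fails with probability at most $mN^{6-50}$. All the failure probabilities together are at most $N^{-1/6}$. ∎

### B.5 The Fingerprinting Argument

Let $t_0=\log(10n)$. For each column, draw $\vartheta_c$ independently with density proportional to

$$\exp\big(-(|\vartheta|-t_0)_+/(3t_0)\big).$$

Call the column *outer* if $|\vartheta_c|>t_0$. This has probability $3/4$. Given $\vartheta$, active records have independent bits, with mean $\tanh\vartheta_c$ in column $c$.

For the empirical claim, let exactly the first $pn$ records be active, so that $S$ is balanced. For the population claim, let each record be active independently with probability $p$, so that $S$ is an i.i.d. sample from a balanced distribution. The rest of the proof is the same in both cases.

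Let $\chi_i\in\mathbb R^I$ be the bit vector of record $i$ minus its conditional mean if the record is active, and zero otherwise.

Suppose, for a contradiction, that the algorithm achieves $\|\nabla\mathcal R(\hat w)\|<\alpha_0$ with probability above $2/3$ for every separated loss and all balanced data. Apply Lemma 3 with $\psi=0$. By (13), the expected fraction of nonzero entries of $\hat b$ is at least $0.49$.

**Accuracy forces correlation.** The derivative in $\vartheta_c$ of the log-likelihood of the bit array is $\sum_i\chi_{i,c}$. Integration by parts in $\vartheta_c$ gives

$$\mathbb E\Big[\hat b_c\sum_i\chi_{i,c}\Big]=\frac1{3t_0}\,\mathbb E\big[\hat b_c\operatorname{sign}(\vartheta_c)\,\mathbb 1[c\text{ is outer}]\big].$$

In an outer column, the bit $-\operatorname{sign}(\vartheta_c)$ is available with probability at most $ne^{-2t_0}\le0.01$. When it is not available, a nonzero $\hat b_c$ equals $\operatorname{sign}(\vartheta_c)$. Hence

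$$\sum_i\mathbb E\langle\hat b,\chi_i\rangle\ge\frac{(0.49-0.25-0.02)I}{3t_0}\ge\frac I{15t_0}.\tag{14}$$

**Privacy limits correlation.** Fix $i$, and condition on record $i$ being active. Let $S'$ replace its bits by an independent copy given $\vartheta$, and let $\hat b'$ be the vector from Lemma 3 for $S'$. Condition further on $\vartheta$ and on both bit arrays. Choose $\psi$ by rounding $N\chi_i$ toward zero.

Let $Z$ and $Z'$ be the statistics of the outputs on $S$ and $S'$, for the same random loss with this tracing vector. Set both to zero if separation fails. Every separated loss satisfies (A1) and (A2), and $Z(\cdot)$ is a fixed function once the hidden objects are fixed. Applying privacy to its positive and negative parts and averaging over the loss gives

$$\mathbb EZ\le\mathbb EZ'+2\epsilon\,\mathbb E|Z'|+4I\delta.$$

By Lemma 3, $\mathbb E|Z-\langle\hat b,\chi_i\rangle|\le4I\varepsilon_0+I/N\le5I\varepsilon_0$, and likewise for $Z'$. Therefore

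$$\mathbb E\langle\hat b,\chi_i\rangle\le\mathbb E\langle\hat b',\chi_i\rangle+2\epsilon\,\mathbb E|\langle\hat b',\chi_i\rangle|+4I\delta+20I\varepsilon_0.$$

Now average over $\vartheta$ and the bit arrays. The map in Lemma 3 does not depend on $\psi$, so $\hat b'$ is independent of $\chi_i$ given $\vartheta$. Thus $\langle\hat b',\chi_i\rangle$ has mean zero and second moment at most $I$. The expected number of active records is $np$, so

$$\sum_i\mathbb E\langle\hat b,\chi_i\rangle\le np\big(2\epsilon\sqrt I+4I\delta+20I\varepsilon_0\big).\tag{15}$$

Our parameters satisfy $(np\epsilon)^2=p^2d/\beta^2\le8d/p$ and $I\ge d\Theta^3/p$. The first term in (15) is therefore at most $6I\Theta^{-3/2}$, which is at most $I/(60t_0)$ for large $C_0$. The other two terms obey the same bound, by the hypothesis on $\delta$ and by $n\le N^{1/100}$. So the right side of (15) is at most $I/(20t_0)$, contradicting (14).

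Hence, for some separated loss and some balanced data, $\|\nabla\mathcal R(\hat w)\|\ge\alpha_0$ with probability at least $1/3$. On that event the Moreau stationarity measure is at least $2\alpha_0/3$. Since $\Theta=\Lambda^{O(1)}$ and $p\ge\min\{1,\beta^{2/3}\}$, inequality (12) proves Theorem 3. ∎
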